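# On Replacing N-Reachability by the Lie Rank Condition in NMPC along Regular Steady-State Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for short-horizon Nonlinear Model Predictive Control usually let the terminal state slide along steady states, which are assumed reachable or stabilizable from nearby states. This paper replaces that assumption by the Lie algebra rank condition. The plant is smooth. Its steady states are regular, interior to the constraints, and parameterized by an output ranging over a star-shaped set. The terminal input carries a plant-independent dither, and a high-order difference of the terminal states is set to zero. For every horizon length, with a short enough update period and a high enough weight, the nominal closed loop converges exponentially from every feasible state. For high weights, these states include a neighbourhood of any given locally controllable steady state. Exact convergence uses measurable inputs, while piecewise constant inputs give practical convergence. No steady state needs a stabilizable linearization. For analytic plants, the rank condition follows from reachability of the set-point, in any finite time, from any open set.

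## 1. Introduction

The classical stability proofs for Nonlinear Model Predictive Control (NMPC) assume that the set-point, or a terminal set around it, is reachable within the prediction horizon (Mayne et al., 2000). With bounded inputs, this ties the horizon to the distance to be travelled.

Several designs loosen this tie by moving along the steady states. They include reference governors (Garone et al., 2017), generalized terminal constraints (Fagiano and Teel, 2013) and artificial references (Limon et al., 2018; Köhler et al., 2020; see Krupa et al., 2024, for a survey). Alamir (2025), following Alamir and Pannocchia (2021), seeks the same effect through a penalty on the terminal derivative. His practical stability result assumes that a steady state with lower stage cost is always reachable in $N$ steps.

In these results, the reachability requirement survives in a local form. Either a better steady state must be reachable within the horizon, or every steady state on the way must be locally controllable or stabilizable (Köhler et al., 2020, Assumption 2; Berberich et al., 2022, Assumption 3; Soloperto et al., 2023). Set-points without a stabilizable linearization have been handled by tailored costs, but locally and with a sufficiently long horizon (Coron et al., 2020).

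This paper shows that the local requirement can be dropped too. It keeps the usual static hypothesis, that an output parameterizes the steady states, and adds only the Lie rank condition. An explicit formulation then converges from all its feasible states, for every horizon length $T>0$ (Theorem 1). For an analytic plant and a suitable output, it drives any locally controllable steady state to any set-point on the same connected regular manifold (Corollary 3). The steady states in between may be impossible to stabilize or even to leave, and the plant may have to cross states from which it cannot stop within the horizon (Section 5).

The formulation has two ingredients.

The first is a fixed dither that makes the linearization along the terminal trajectory controllable, with a gain polynomial in the dither amplitude. This is the idea of the return method (Coron, 1992) and of generic nonsingular inputs (Sontag, 1992; Coron, 1994). Inputs that serve all analytic systems at once appear, for observability, in Sontag and Wang (2008). The estimate proved here is an elementary relative of the lemma of Norris (1986) and of its deterministic version (Hairer and Pillai, 2013).

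The second is a terminal difference of high order in place of the first derivative. It lets the dither die out exponentially while the resulting error remains small enough to be corrected. Vanishing high derivatives are a known way to locate slow manifolds (Gear et al., 2005). Here they approximate a solution of the regulator equations (Isidori and Byrnes, 1990) along a quasi-static path (Coron and Trélat, 2004). Oscillating artificial references (Krupa et al., 2022) and increasing stage weights (Alamir, 2018) have also been used before in MPC.

The results concern the nominal closed loop. The weight may have to be very high, which makes convergence slow. The number of update periods in the horizon grows exponentially with the depth of the brackets involved. No robustness or computational claim is made.

Section 2 defines the formulation and Section 3 lists the assumptions. Section 4 proves the main results, and Section 5 gives an example.

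## 2. Definitions and Notation

Consider the plant
$$
\dot x=f(z),\qquad z=(x,u)\in\mathbb Z\subset\mathbb R^n\times\mathbb R^m, \tag{1}
$$
with $\mathbb Z$ compact. The set-point is $z=0\in\mathbb Z$. An output $h:\mathbb R^{n+m}\to\mathbb R^m$ and a set $Y\subset\mathbb R^m$ serve to label the steady pairs, that is, the zeros of $f$. A trajectory is *admissible* if its input is Borel measurable and $z(t)\in\mathbb Z$ at all times.

The horizon $T=N\tau$ consists of $N$ *periods* of length $\tau$, and the controller is updated once per period. There is one weight $\gamma\ge2$, and we put
$$
\epsilon=1/\gamma,\qquad \theta=1-\epsilon .
$$

**The dither.** Let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$, and let $\langle i\rangle\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$. Define
$$
\omega(t)=\sum_{i\ge1}4^{-i}\Bigl\lfloor 2^{i-1}t/\tau+\tfrac12\Bigr\rfloor e_{\langle i\rangle},\qquad 0\le t<\tau. \tag{2}
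$$
The $i$-th term jumps exactly at the odd multiples of $2^{-i}\tau$. Call $[j2^{-i}\tau,(j+1)2^{-i}\tau)$ an *interval of generation* $i$. Then $\omega(0)=0$, $|\omega|\le1/2$, and:

- **(D1)** On an interval of generation $i\geq0$, the oscillation of $\omega$ is at most $\sum_{j>i}4^{-j}2^{j-i-1}\le4^{-i}$.
- **(D2)** At the midpoint of such an interval, $\omega$ jumps by exactly $4^{-i-1}e_{\langle i+1\rangle}$.

Two versions of the controller are treated together.

- In the **exact version**, all measurable inputs are allowed, and $\delta=0$.
- In the **sampled version**, inputs are constant on the intervals of a generation $L\ge1$, and $\delta=1$. The series (2) is cut after $L$ terms, which changes it by at most $2^{-L}$.

In both versions, the dither amplitude is given by $\eta(\sigma)=\epsilon(\sigma+\delta)$.

**Terminal arcs.** For an integer $K\ge1$, define $a_0,\dots,a_K$ by
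$$
\prod_{j=0}^{K-1}(q-\theta^j)=\sum_{i=0}^Ka_iq^i .
$$
Let $(y,s)\in Y\times[0,1]$ and $s_i=\theta^is$. A *terminal arc with parameters* $(y,s)$ is an admissible trajectory over $K$ periods whose samples $z_i=(x_i,u_i)=z(i\tau)$ satisfy
$$
u(i\tau+t)=u_i+\eta(s_i)\,\omega(t),\qquad 0\le t<\tau,\quad 0\le i<K, \tag{3a}
$$
$$
h(z_i)=s_iy,\qquad |f(z_i)|\le\sqrt\epsilon,\qquad 0\le i<K, \tag{3b}
$$
$$
\sum_{i=0}^Ka_ix_i=0. \tag{3c}
$$
As $\gamma\to\infty$, condition (3c) becomes $\Delta^Kx_0=0$, where $\Delta$ is the forward difference. The scalar $s$ measures the distance that remains to be covered.

**The optimal control problem.** A *plan* at $x$ consists of a pair $(y,s)$ and an admissible trajectory on $[0,T]$ that starts at $x$ and ends with a terminal arc with parameters $(y,s)$. Its cost is

$$
\boxed{\;J=\sum_{i=0}^{N-1}\theta^{-i}\int_{i\tau}^{(i+1)\tau}\ell(z(t))\,dt+\gamma^2s^2\;} \tag{4}
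$$

Let $\mathbb X_\gamma$ be the set of states that have a plan, and let $J^\star(x)$ be the infimum of (4). At each update, the controller selects any plan with
$$
J\le(1+\epsilon/2)\,J^\star(x) \tag{5}
$$
and applies its first period. The proof of Theorem 1 shows that such a plan exists on $\mathbb X_\gamma$.

**Further notation.** For a smooth map $g:\mathbb R^{n+m}\to\mathbb R^n$, put
$$
\partial_jg=\partial g/\partial u_j,\qquad \mathcal Lg=[f,g]=(\partial_xg)f-(\partial_xf)g .
$$
Let $\mathcal G_r$ be the finite family obtained from $\partial_1f,\dots,\partial_mf$ by at most $r$ applications of $\partial_1,\dots,\partial_m,\mathcal L$.

A steady pair $z^\circ=(x^\circ,u^\circ)$ is *locally controllable* if the following holds for all $t,\rho>0$: any two points of some neighbourhood of $x^\circ$ are joined in time $t$ by a trajectory with $|z-z^\circ|\le\rho$. This is small-time local controllability with small inputs.

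The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem data, $\tau$ and $N$, but not on $\gamma$, $L$, $y$, $s$ or the dither amplitude.

## 3. Working assumptions

The first assumption concerns the maps involved.

**Assumption 1.** The maps $f$ and $h$ are $C^\infty$ on $\mathbb R^{n+m}$ and vanish at $0$. The stage cost is continuous, and $c|z|^2\le\ell(z)\le C|z|^2$ on $\mathbb Z$.

The second assumption is static.

**Assumption 2.** The set $Y$ is compact and contains $0$, and $\sigma Y\subset Y$ for $\sigma\in[0,1]$. For each $y\in Y$, exactly one pair $\zeta(y)\in\mathbb Z$ satisfies $f=0$ and $h=y$. This pair is interior to $\mathbb Z$, and the Jacobian of $(f,h)$ is invertible there.

Write $\mathcal S=\zeta(Y)$. The third assumption takes the place of reachability.

**Assumption 3.** For some $r\geq0$, the vectors $g(z)$, $g\in\mathcal G_r$, span $\mathbb R^n$ at every $z\in\mathcal S$.

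The design integers and the period are chosen so that
$$
k=3^r-1,\qquad K=2k+1,\qquad N\ge K+2,\qquad \tau\max_{\mathcal S}\|\partial_xf\|\le1. \tag{6}
$$
Every horizon length $T>0$ is compatible with (6): take $N$ large and $\tau=T/N$.

These assumptions can be read as follows.

- Assumption 2 is the customary static hypothesis of MPC for tracking, with convexity relaxed to star-shapedness. Compare Köhler et al. (2020, Assumption 6) and Berberich et al. (2022, Assumption 2).
- Some regularity of this kind is needed. The plant $\dot x=u(x+u)$ satisfies the rank condition everywhere and has the line of steady pairs $u=0$. Yet no trajectory passes from $x>0$ to $x<0$.
- Assumption 3 is the Lie algebra rank condition on $\mathcal S$, as the proof of Corollary 2 recalls. The Kalman condition is the special case in which only $\mathcal L$ is applied.
- Two classes of plants are not covered: those with stable modes that no bracket reaches, and those whose steady pairs are not regular, such as nonholonomic vehicles.

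## 4. Main results

Assumptions 1–3 and (6) are in force up to the end of the proof of Theorem 1. Lemma 1 bounds from below what can be corrected during one dithered period. Lemma 2 shows that the correction needed to prolong a terminal arc is much smaller. The usual shift argument then applies.

Two preliminary facts are needed. First, $(f,h)$ is injective on the compact set $\mathcal S$ and has an invertible Jacobian there, so it is a diffeomorphism near $\mathcal S$. Hence $\zeta$ extends smoothly to a neighbourhood of $Y$. Moreover, $\zeta(0)=0$ and, by compactness of $\mathbb Z$,
$$
|z-\zeta(h(z))|\le C|f(z)|\qquad\text{if }z\in\mathbb Z\text{ and }h(z)\in Y. \tag{7}
$$

Second, let $F(z,\eta)$ be the state reached from $x$ after one period under the input $u+\eta\omega$. This map is smooth near $\mathcal S\times\{0\}$, with bounds on its derivatives that do not depend on $L$. Put
$$
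G(z)=\bigl(F(z,0)-x,\;h(z)\bigr).
$$
Then $G(\zeta(y))=(0,y)$. On $\mathcal S$, we have $DG=\operatorname{diag}(\Phi,I)\,D(f,h)$, where $\Phi=\int_0^\tau e^{t\,\partial_xf}dt$. By (6), $\Phi$ is invertible, and therefore so is $DG$.

> **Lemma 1.** There is $c_0>0$ with the following property. Let $\operatorname{dist}(z,\mathcal S)\le c_0$ and $0<\eta\le c_0$. In the sampled version, let also $2^{-L}\le c_0\eta^k$. If
> $$d:=|x'-x|+|x''-F(z,\eta)|\le c_0\eta^{2k},$$
> then an admissible trajectory of the version considered joins $x'$ to $x''$ in one period. It stays within $C\eta^{-k}d$ of the trajectory that defines $F(z,\eta)$.

**Proof.** Let $z(t)$ be the trajectory that defines $F(z,\eta)$, taken at first with the full dither (2). For small $c_0\le1$, it lies in a fixed compact subset of $\operatorname{int}\mathbb Z$ on which $\mathcal G_r$ spans $\mathbb R^n$. Let $p$ solve
$$
\dot p=-\partial_xf(z(t))^\top p,\qquad |p(\tau)|=1,
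$$
so that $c\le|p(t)|\le C$. Put $\phi_g(t)=p(t)^\top g(z(t))$, and let $\|\cdot\|$ be the supremum norm on $[0,\tau)$. The functions $x$ and $p$ are Lipschitz, so (D1) gives
$$
\operatorname{osc}_I\phi_g\le C2^{-i}\qquad\text{for }g\in\mathcal G_r\text{ and }I\text{ of generation }i. \tag{8}
$$

*Step 1: one differentiation.* Let $g\in\mathcal G_{r-1}$, and let $g'$ be $\partial_jg$ or $\mathcal Lg$. We claim that
$$
\|\phi_g\|\ge c\,\eta\,\|\phi_{g'}\|^3. \tag{9}
$$

Suppose first that $g'=\partial_jg$. Take an interval $I$ of generation $i$, with $\langle i+1\rangle=j$. Let $t_\ast$ be its midpoint and $a=\eta4^{-i-1}$. By (D2),
$$
\phi_g(t_\ast)-\phi_g(t_\ast^-)=a\,\phi_{g'}(t_\ast)+O(a^2).
$$
Thus $|\phi_{g'}(t_\ast)|\le2\|\phi_g\|/a+Ca$.

Suppose next that $g'=\mathcal Lg$. Take any interval $I$ of generation $i$, with left end $t_0$, and put $\psi(t)=p(t)^\top g(x(t),u(t_0))$. On $I$,
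$$
|\psi-\phi_g|\le C4^{-i},\qquad \dot\psi=\phi_{g'}(t_0)+O(2^{-i}).
$$
Integration over $I$ gives $|\phi_{g'}(t_0)|\le C(2^i\|\phi_g\|+2^{-i})$.

In both cases, (8) yields
$$
\|\phi_{g'}\|\le C\bigl(4^i\|\phi_g\|/\eta+2^{-i}\bigr)
$$
for all $i\ge0$ in some residue class modulo $m$. Put $\beta=(\|\phi_g\|/\eta)^{1/3}$. If $0<\beta\le1$, choose $i$ in that class with $2^{-m}\beta\le2^{-i}\le\beta$. This gives $\|\phi_{g'}\|\le C\beta$. If $\beta=0$, let $i\to\infty$. If $\beta>1$, use $\|\phi_{g'}\|\le C$. This proves (9).

*Step 2: the linear gain.* By the rank condition, $\|\phi_g\|\ge c$ for some $g\in\mathcal G_r$. Applying (9) at most $r$ times gives an index $j$ with
$$
b:=\|\phi_{\partial_jf}\|\ge c\,\eta^{(3^r-1)/2}.
$$
By (8), $|\phi_{\partial_jf}|\ge b/2$ on an interval of length at least $cb$. Hence
$$
\int_0^\tau\bigl|\partial_uf(z(t))^\top p(t)\bigr|\,dt\ge c\,\eta^k. \tag{10}
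$$

Let $\mathcal E(x,u(\cdot))$ be the state reached after one period, and let $\mathcal R$ be its derivative with respect to the input, in the supremum norm. Then
$$
p(\tau)^\top\mathcal Rv=\int_0^\tau p^\top(\partial_uf)\,v\,dt .
$$
By (10), the image of the unit ball under $\mathcal R$ has support function at least $c\eta^k$ in every unit direction.

The same holds in the sampled version, with a smaller $c$. Indeed, truncating $\omega$ changes $(\partial_uf)^\top p$ by $O(2^{-L})$. By (8), restricting $v$ to be constant on the intervals of generation $L$ loses another $O(2^{-L})$. Both losses are absorbed when $c_0$ is small.

The image is convex, so it contains a ball of radius $c\eta^k$ around the origin. Choosing preimages of the basis vectors gives a linear right inverse $\mathcal R^\dagger$ with $\|\mathcal R^\dagger\|\le C\eta^{-k}$.

*Step 3: the nonlinear correction.* Let $u(\cdot)$ be the dithered input of the version considered, and define
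$$
\Theta(\xi)=\xi+x''-\mathcal E\bigl(x',u(\cdot)+\mathcal R^\dagger\xi\bigr),\qquad\xi\in\mathbb R^n.
$$
We have $|\Theta(0)|\le C_1d$ for a constant $C_1$. The derivative of $\mathcal E$ is Lipschitz, so on the ball $|\xi|\le2C_1d$,
$$
\|D\Theta\|\le C\eta^{-k}\bigl(d+\eta^{-k}|\xi|\bigr)\le C\eta^{-2k}d\le\tfrac12
$$
when $c_0$ is small. Thus $\Theta$ has a fixed point in that ball, and the corresponding input steers $x'$ to $x''$. The trajectory moves by at most $C\eta^{-k}d\le Cc_0$, so it remains in $\mathbb Z$. $\square$

The next lemma shows that the terminal arcs form an almost invariant family.

> **Lemma 2.** For sufficiently high $\gamma$, each $(y,s)\in Y\times[0,1]$ has exactly one terminal arc. Denote its samples by $z_i(y,s)$. Then
> $$|z(t)-\zeta(sy)|\le C\eta(s)\quad\text{along the arc}, \tag{11}$$
> $$|x_0(y,\theta s)-x_1(y,s)|\le C(\epsilon s)^K. \tag{12}$$

**Proof.** *Step 1: an error bound.* For $\mathbf z=(z_0,\dots,z_{K-1})$, put $x_K=F(z_{K-1},\eta(s_{K-1}))$. Let $\mathcal F_{y,s}(\mathbf z)$ collect the quantities
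$$
x_{i+1}-F(z_i,\eta(s_i))\ \ (i\le K-2),\qquad h(z_i)-s_iy\ \ (i\le K-1),\qquad \sum_{i=0}^Ka_ix_i .
$$
This map has $K(n+m)$ components and as many variables. Let $\bar{\mathbf z}$ be the constant sequence equal to $\zeta(sy)$. Since $\sum_ia_i=0$,
$$
|\mathcal F_{y,s}(\bar{\mathbf z})|\le C\eta(s). \tag{13}
$$

For $\epsilon=0$, the Jacobian of $\mathcal F_{y,s}$ at $\bar{\mathbf z}$ is invertible. To see this, let $(\xi_0,\dots,\xi_{K-1})$ be in its kernel, and let $\chi_0,\dots,\chi_K$ be the corresponding variations of $x_0,\dots,x_K$. Then $\Delta^K\chi_0=0$, and $DG\,\xi_i=(\chi_{i+1}-\chi_i,0)$ for $i<K$. Consequently,
$$
DG\,\Delta^j\xi_0=(\Delta^{j+1}\chi_0,\,0),\qquad 0\le j<K.
$$
For $j<K$, the vector $\chi_j$ is the state part of $\xi_j$. Descending from $j=K-1$ therefore shows that every $\Delta^j\xi_0$ vanishes, and so does every $\xi_i$.

By compactness, there is $\rho_1>0$ such that, for all small $\epsilon$,
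$$
|\mathbf z-\mathbf z'|\le C\,|\mathcal F_{y,s}(\mathbf z)-\mathcal F_{y,s}(\mathbf z')| \tag{14}
$$
on the ball of radius $\rho_1$ around $\bar{\mathbf z}$. By (3b) and (7), the samples of any terminal arc lie within $C\sqrt\epsilon$ of $\bar{\mathbf z}$. They form a zero of $\mathcal F_{y,s}$, so (14) gives uniqueness.

*Step 2: existence by collocation.* Let $Z(\sigma)=(X(\sigma),U(\sigma))$ be a polynomial of degree less than $K$, written in powers of $\sigma-s$. Put
$$
R(\sigma)=\Bigl(F\bigl(Z(\sigma),\eta(\sigma)\bigr)-X(\theta\sigma),\;\;h(Z(\sigma))-\sigma y\Bigr).
$$
We solve for the coefficients of $Z$ the divided-difference equations
$$
R[s_0,\dots,s_j]=0,\qquad 0\le j<K. \tag{15}
$$
By the Hermite–Genocchi formula, the left side of (15) is an integral of $R^{(j)}$ over a simplex. It is therefore smooth in the coefficients and in $(y,s,\epsilon)$, even when the nodes coincide.

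For $\epsilon=0$, (15) says that the first $K$ Taylor coefficients at $s$ of $G(Z(\sigma))-(0,\sigma y)$ vanish. The Taylor polynomial of $\sigma\mapsto\zeta(\sigma y)$ is a solution. The Jacobian with respect to the coefficients is block triangular, with diagonal blocks $DG(\zeta(sy))$. The implicit function theorem applies uniformly on $Y\times[0,1]$ and in $L$. For small $\epsilon$, it gives a solution $Z$ whose coefficients are within $C\epsilon$ of the Taylor coefficients.

In particular, the coefficients of $Z$ are bounded, and $|Z(\sigma)-\zeta(sy)|\le C\epsilon$ on $[s_K,s]$. Thus $R^{(K)}$ is bounded on that interval, and Newton's interpolation formula gives
$$
R(s_i)=0\quad(i<K),\qquad |R(s_K)|\le C\prod_{i<K}|s_i-s_K|\le C(\epsilon s)^K. \tag{16}
$$

The sequence $i\mapsto X(s_i)$ is a combination of the sequences $i\mapsto\theta^{ij}$ with $j<K$. The filter in (3c) annihilates it, together with all its shifts. Hence $(Z(s_0),\dots,Z(s_{K-1}))$ is a zero of $\mathcal F_{y,s}$.

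Now (13), (14) and Gronwall's inequality give (11) for the corresponding trajectory. For high $\gamma$, this trajectory is therefore admissible, and $|f(z_i)|\le C\epsilon\le\sqrt\epsilon$. It is the required terminal arc.

*Step 3: the shift.* Evaluate $\mathcal F_{y,\theta s}$ at $(Z(s_1),\dots,Z(s_K))$. All components vanish except the filter and the last output condition, and these two form $R(s_K)$. By (14) and (16), this sequence is within $C(\epsilon s)^K$ of the samples of the arc $(y,\theta s)$. Since $X(s_1)=x_1(y,s)$, this proves (12). $\square$

The two lemmas allow any plan to be prolonged by one period.

> **Corollary 1.** Let $\gamma$ be sufficiently high and, in the sampled version, let $2^{-L}\le c_0\gamma^{-k}$. For each $(y,s)\in Y\times[0,1]$, there is an admissible trajectory of $K+1$ periods that starts at $x_0(y,s)$, ends with the arc $(y,\theta s)$, and satisfies
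> $$|z(t)|\le C(s+\delta\epsilon). \tag{17}$$
> If $\eta(s)>0$, an admissible trajectory of the same length, ending with the same arc, starts from every state within $\frac12c_0\eta(s)^{2k}$ of $x_0(y,s)$.

**Proof.** If $\eta(s)=0$, then $s=0$ and both arcs are identically zero. Otherwise, apply Lemma 1 with $z=z_0(y,s)$, $\eta=\eta(s)$ and $x''=x_0(y,\theta s)$. By (12),
$$
|x''-F(z,\eta)|\le C\eta^{2k+1}\le\tfrac12c_0\eta^{2k},
$$
because $\epsilon s\le\eta\le2/\gamma$. This provides the first period, which we follow by the arc $(y,\theta s)$. For $x'=x_0(y,s)$, the correction has size at most $C\eta^{k+1}$. Then (17) follows from (11) and $|\zeta(sy)|\le Cs$. $\square$

The main result can now be stated.

> **Theorem 1.** Let Assumptions 1–3 hold. Fix any horizon length $T>0$, and choose $K$, $N$ and $\tau=T/N$ according to (6). Let $\gamma$ be sufficiently high. In the sampled version, let $L$ be sufficiently large, depending on $\gamma$. Then:
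>
> 1. From every $x(0)\in\mathbb X_\gamma$, the closed loop is defined for all times and satisfies the constraints. On the $j$-th period $I_j=[j\tau,(j+1)\tau]$,
> $$\sup_{I_j}|x|^2+\int_{I_j}|u|^2dt\le C\Bigl(1-\frac1{2\gamma}\Bigr)^jJ^\star(x(0))+\frac{C\delta}{\gamma}. \tag{18}$$
> Convergence is thus exponential in the exact version and practical in the sampled version.
> 2. For every $y\in Y$, the set $\mathbb X_\gamma$ contains a ball of positive radius centred within $C/\gamma$ of the state of $\zeta(y)$.
> 3. If $\zeta(y)$ is locally controllable, then its state has a neighbourhood, independent of $\gamma$ and $L$, that is contained in $\mathbb X_\gamma$. Here the thresholds on $\gamma$ and $L$ may depend on $y$.
> 4. In the exact version, if the set-point is locally controllable, then it is also Lyapunov stable.

**Proof.** The proof first bounds the state by the cost, then establishes the decrease of the cost, and finally examines the feasible set.

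*The cost bounds the state.* Since $|f(z)|\le C|z|$ on $\mathbb Z$, every plan satisfies
$$
\sup_{[0,\tau]}|x|\le\frac1\tau\int_0^\tau|x|\,dt+\int_0^\tau|f(z)|\,dt\le C\Bigl(\int_0^\tau|z|^2dt\Bigr)^{1/2}\le C\sqrt J. \tag{19}
$$
A plan satisfying (5) clearly exists when $J^\star(x)>0$. In the exact version, $J^\star(x)=0$ forces $x=0$ by (19), and the zero plan is then optimal. In the sampled version, the dither in the terminal arc keeps $J^\star$ positive.

*Item 1.* Take a plan with cost $J$ and parameters $(y,s)$, and apply its first period. Form a plan at the next state in two moves. Delete the first period, and replace the terminal arc by the trajectory of Corollary 1. The result has $(N-K-1)+(K+1)=N$ periods and parameters $(y,\theta s)$. The next state therefore belongs to $\mathbb X_\gamma$.

The weight of each retained period is multiplied by $\theta$. By (17), the last $K+1$ periods cost at most $C(s^2+\delta\epsilon^2)$. The new cost $J'$ thus satisfies
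$$
J'\le\theta(J-\gamma^2s^2)+\theta^2\gamma^2s^2+C(s^2+\delta\epsilon^2)=\theta J-(\gamma-1-C)s^2+C\delta\epsilon^2 .
$$
For $\gamma\ge C+1$, it follows from (5) that the costs $J_j$ of the selected plans satisfy
$$
J_{j+1}\le(1-\epsilon/2)J_j+C\delta\epsilon^2 .
$$
Iterating this inequality and using (19) gives (18).

*Item 2.* By Corollary 1, every state in the ball $\mathbb B$ of radius $\frac12c_0\eta(1)^{2k}$ around $x_0(y,1)$ starts an admissible trajectory of $K+1$ periods that ends with a terminal arc. Repeated use of Corollary 1 prolongs it to any greater number of periods. Hence $\mathbb B\subset\mathbb X_\gamma$, and (11) locates the centre of $\mathbb B$.

*Item 3.* Choose $\rho$ so that the ball of radius $2\rho$ around $\zeta(y)$ lies in $\mathbb Z$. Let $\mathcal N$ be a compact neighbourhood of the state of $\zeta(y)$ in which any two points are joined, in one period, with $|z-\zeta(y)|\le\rho$. For high $\gamma$, (11) gives $x_0(y,1)\in\mathcal N$. In the exact version, every point of $\mathcal N$ thus reaches $\mathbb B$ in one period.

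In the sampled version, replace each connecting input by its averages over the intervals of generation $L$. As $L\to\infty$, these converge in $L^1$, and the state trajectories converge uniformly. By compactness of $\mathcal N\times\mathcal N$, for all large $L$ every point of $\mathcal N$ can be steered admissibly to within $\frac12c_0\eta(1)^{2k}$ of any other. So $\mathbb B$ is again reached in one period.

Since $N\ge K+2$, the argument of item 2 completes the plan in both versions.

*Item 4.* Given a small $\rho>0$, every state close enough to $0$ can be steered to $0$ in one period with $|z|\le\rho$. Remaining at $0$ afterwards gives a plan with $s=0$ and $J\le C\rho^2$. Hence $J^\star(x)\to0$ as $x\to0$, and (18) gives stability. $\square$

For analytic plants, the rank condition is implied by any reachability hypothesis that holds on an open set, however long its horizon.

> **Corollary 2.** Let $f$ be real analytic, and let Assumptions 1 and 2 hold. Then each of the following conditions implies Assumption 3:
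>
> (a) for some $r$, the family $\mathcal G_r$ spans $\mathbb R^n$ at one point of $\mathcal S$;
>
> (b) the states from which some steady state of $\mathcal S$ is reachable in finite time form a set that is not Lebesgue null.

**Proof.** Let $\mathfrak L$ be the Lie algebra generated by the fields $f(\cdot,u)$, $u\in\mathbb R^m$. We use the theorem of Nagano (1966): $\mathbb R^n$ is partitioned into connected immersed submanifolds, called orbits, whose tangent space at each point $x$ is $\mathfrak L(x)$. Every trajectory stays in one orbit.

Let $z=(x,u)\in\mathcal S$, and put $\mathcal G=\bigcup_r\mathcal G_r$. By analyticity in the input, $\mathfrak L(x)$ is spanned by the values at $x$ of the fields $\partial_u^\alpha f(\cdot,u)$, $|\alpha|\ge0$, and of their iterated brackets. The identity
$$
[\partial_j\partial_u^\alpha f,\,g]=\partial_j[\partial_u^\alpha f,\,g]-[\partial_u^\alpha f,\,\partial_jg]
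$$
shows by induction that the linear span of $\mathcal G$ is closed under bracketing with each $\partial_u^\alpha f$. It therefore contains all these fields and brackets, except possibly $f$ itself, which vanishes at $z$. Conversely, every element of $\mathcal G$ is a combination of them. Thus $\mathcal G(z)$ spans exactly $\mathfrak L(x)$.

Let $M$ be the orbit of $x$, and put $\mathcal T=T_xM$, $A=\partial_xf(z)$ and $B=\partial_uf(z)$. Since $f$ is tangent to $M$, we have $A\mathcal T\subset\mathcal T$ and $\operatorname{Im}B\subset\mathcal T$. The matrix $[A\ B]$ is onto, so $A$ induces a bijection of $\mathbb R^n/\mathcal T$. It follows that $[A\ B]$ maps $\mathcal T\times\mathbb R^m$ onto $\mathcal T$.

The steady pairs of the plant restricted to $M$ therefore form an $m$-dimensional manifold near $z$. All the steady pairs near $z$ also form an $m$-dimensional manifold, so the two coincide locally. As $\mathcal S$ is connected, all its states lie in $M$.

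Under (a), $M$ has dimension $n$. The same is true under (b), because $M$ contains the set in (b), and an orbit of lower dimension is null. Hence $\mathcal G$ spans $\mathbb R^n$ everywhere on $\mathcal S$, and compactness gives a common $r$. $\square$

If the output may be chosen, connectedness is enough on the static side.

> **Corollary 3.** Let $f$ be real analytic, with $f(0)=0$ and $\ell$ as in Assumption 1. Let $z^\circ\neq0$ and the set-point belong to the same connected component of
> $$\mathcal M=\{z\in\operatorname{int}\mathbb Z:\ f(z)=0,\ \operatorname{rank}Df(z)=n\},$$
> and let $z^\circ$ be locally controllable. Then $h$, $Y$ and a smaller constraint set can be chosen so that, for every $T>0$, Theorem 1 gives convergence from a neighbourhood of $x^\circ$.

**Proof.** Join $0$ to $z^\circ$ by a smooth embedded arc in the $m$-dimensional manifold $\mathcal M$. A tubular neighbourhood of an arc is a product. Hence $\mathcal M$ has a chart around this arc that maps it onto $Y=[0,1]e_1$ and sends the set-point to $0$. Extend the chart to a smooth map $h$ on $\mathbb R^{n+m}$.

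The map $(f,h)$ is a diffeomorphism near the arc. Assumption 2 therefore holds once $\mathbb Z$ is reduced to a small compact neighbourhood of the arc. Local controllability of $z^\circ$ gives condition (b) of Corollary 2, and items 1 and 3 of Theorem 1 apply. $\square$

Choosing $h$ in this way requires knowledge of a path of steady pairs. It does not require a dynamic trajectory or a local controller.

## 5. Illustrative example

Consider the plant with state $(y,w_-,w_+)$ and scalar input,
$$
\dot y=u,\qquad \dot w_\pm=\pm w_\pm+q,\qquad q=y^2(1-y)^2u^2+u^3. \tag{20}
$$
The constraints are $|y|\le2$, $|w_\pm|\le1$ and $|u|\le\bar u$, with $0<\bar u\le2^{-8}$. The steady pairs are given by $w_\pm=u=0$. The task is to go from rest at $y=1$ to rest at $y=0$. Take $h=y$, $Y=[0,1]$ and $\ell=|z|^2$.

> **Proposition 1.** For the plant (20):
>
> 1. Assumptions 1–3 hold with $r=3$. The steady pairs at $y=0$ and $y=1$ are locally controllable.
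> 2. At every steady pair, the linearization has the uncontrollable eigenvalue $+1$.
> 3. From a state with $y=1/2$ and $w_+\ge0$, every input bounded by $\bar u$ makes $w_+$ diverge, unless $w_+(0)=0$ and $u=0$ almost everywhere.
> 4. Consider any admissible trajectory from rest at $y=1$. When it first reaches $y=1/2$, no steady state is reachable within time $1/(4\bar u)$.

**Proof.** At a steady pair,
$$
\partial_xf=\operatorname{diag}(0,-1,1),\qquad \partial_uf=(1,0,0),\qquad \partial_u^3f=(0,6,6),\qquad \mathcal L\partial_u^3f=(0,6,-6).
$$
This gives the three assumptions and item 2.

For local controllability at $y^\circ\in\{0,1\}$, set $y=y^\circ+\mu S$, $w_\pm=\mu^3W_\pm$ and $u=\mu U$. The plant becomes
$$
\dot S=U,\qquad \dot W_\pm=\pm W_\pm+U^3+O(\mu),
$$
where the last term is polynomial in $(\mu,S,U)$.

Hobby and Rice (1965) showed that any finite family of integrable functions on an interval is orthogonal to some step function with values $\pm1$. On any given time interval, choose such a function $U^\ast$ orthogonal to $1$, $e^t$ and $e^{-t}$. For $\mu=0$, it steers the origin to itself. The linearization along this loop has the constant matrices $\operatorname{diag}(0,-1,1)$ and $(1,3,3)^\top$, so it is controllable. By the implicit function theorem, for each small $\mu>0$ any two scaled states near the origin are joined by a trajectory close to the loop. This proves item 1.

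For the remaining items, note that $q\ge-\bar u^3$ everywhere, and that $q\ge u^2/32$ when $y\in[1/4,3/4]$. Suppose that $y$ moves by $1/4$ during $[t_0,t_1]$ while staying in this range. The Cauchy–Schwarz inequality then gives
$$
\int_{t_0}^{t_1}e^{t-t_0}q\,dt\ge2^{-9},\qquad \int_{t_0}^{t_1}e^{t_1-t}q\,dt\ge2^{-9}. \tag{21}
$$

For item 3, suppose first that $y$ stays in $[1/4,3/4]$ forever. Then
$$
w_+(t)\ge e^t\Bigl(w_+(0)+\tfrac1{32}\int_0^te^{-t'}u^2\,dt'\Bigr),
$$
which gives the claim. Otherwise, (21) gives $w_+\ge2^{-9}>\bar u^3$ at the first exit time. From then on, $\dot w_+\ge w_+-\bar u^3$ forces divergence.

For item 4, let $t_1$ be the first time at which $y=1/2$, and let $t_0$ be the last earlier time at which $y=3/4$. Since $w_-\ge-\bar u^3$ at all times, (21) gives
$$
e^{t_1-t_0}w_-(t_1)\ge2^{-9}-\bar u^3>0 .
$$
Under any admissible continuation, $y$ stays in $[1/4,3/4]$ for a further time $1/(4\bar u)$. During that time $q\ge0$, so $w_-$ remains positive. $\square$

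By item 3, the steady state at $y=1/2$ can be neither stabilized nor left admissibly. Results that need every steady state on the way to be stabilizable therefore do not apply. The same item shows that item 3 of Theorem 1 cannot be extended to all initial steady states.

By item 4, every transfer crosses a state from which no steady state is reachable within any horizon $T\le1/(4\bar u)$. For such horizons, a scheme with a steady terminal state cannot perform the transfer. The contraction hypothesis of Alamir (2025) also fails on every set that contains one.

In contrast, Theorem 1 applies with $N=55$ and any $T\le55$, however small $\bar u$ is. For high $\gamma$, the exact version makes the set-point stable and converges to it exponentially from a neighbourhood of the initial steady state.

## 6. Conclusion

When the steady states are regular and parameterized over a star-shaped output set, the Lie rank condition is the only dynamic hypothesis needed for nominal NMPC convergence from feasible states, whatever the horizon length. For analytic plants, every reachability hypothesis on an open set implies this condition. The terminal conditions are explicit: a fixed dither supplies controllability, and a high-order terminal difference allows the dither to vanish exponentially. Three questions remain open: the smallest usable order $K$, exact convergence with piecewise constant inputs, and the size of the disturbances that can be tolerated.
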